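\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hE}{\widehat{E}_0}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Classical Companions of Real Classical-Quantum Channels and the Submartingale Property of $E_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $W$ be a binary input classical-quantum channel, that is, a pair of density matrices $\sigma_0,\sigma_1$ on $\mathbb{C}^d$. With uniform inputs and logarithms to base $2$, Holevo's version \cite{Holevo} of Gallager's function is
\begin{equation}\label{eq:E0}
E_0(\rho,W)=-\log\Tr\left[\frac12\sigma_0^{\frac1{1+\rho}}+\frac12\sigma_1^{\frac1{1+\rho}}\right]^{1+\rho}.
\end{equation}
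One polarization step \cite{Arikan,WG} produces the channels $W^-$ and $W^+$, whose output states are
\begin{align}
\sigma^-_{u_1}&=\sum_{u_2\in\{0,1\}}\frac12\,\sigma_{u_1\oplus u_2}\otimes\sigma_{u_2},\label{eq:minus}\\
\sigma^+_{u_2}&=\sum_{u_1\in\{0,1\}}\frac12\,|u_1\rangle\langle u_1|\otimes\sigma_{u_1\oplus u_2}\otimes\sigma_{u_2}.\label{eq:plus}
\end{align}
When $\sigma_0$ and $\sigma_1$ commute, $W$ is a binary input discrete memoryless channel (B-DMC), and Alsan and Telatar \cite{AT} showed that
\begin{equation}\label{eq:AT}
E_0(\rho,W^-)+E_0(\rho,W^+)\geq 2E_0(\rho,W),\qquad \rho\geq0.
\end{equation}

This note is about outputs that do not commute. We call $W$ \emph{real} if $\sigma_0$ and $\sigma_1$ both have real entries in some orthonormal basis. Every B-DMC is real, and so is every binary input channel with pure outputs or with $d=2$. If $W$ is real, so are $W^-$ and $W^+$. We attach to each real channel a B-DMC, its \emph{companion}, which in general cannot be obtained by measuring the output. We show that every code that is reliable on the companion is nevertheless reliable on $W$, and that the $E_0$ of the companion is a submartingale under polarization. For pure outputs we also prove \eqref{eq:AT} for Holevo's function itself.

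The companion is defined as follows. By Lemma~\ref{lem:basis} in the Appendix, the real symmetric $d\times d$ matrices have a basis $\{G_y\}$ that is orthogonal for both of the forms $\Tr\sigma_0XY$ and $\Tr\sigma_1XY$. Write the identity matrix as $I=\sum_yX_y$, where $X_y$ is a multiple of $G_y$, and set $\hW(y\mid x)=\Tr\sigma_xX_y^2$. Then $\hW$ is a B-DMC, and
\begin{equation}\label{eq:orth}
\sum_yX_y=I,\qquad \Tr\sigma_xX_yX_{y'}=\delta_{yy'}\,\hW(y\mid x).
\end{equation}
For example, let $0\leq c<1$, $\kappa=\sqrt{1-c^2}$ and $0\leq r\leq\kappa$. Then one may take
\begin{equation}\label{eq:qubit}
\sigma_x=\frac12\begin{pmatrix}1+c&(-1)^xr\\(-1)^xr&1-c\end{pmatrix},\quad
X_\pm=\frac12\begin{pmatrix}1-c&\pm\kappa\\\pm\kappa&1+c\end{pmatrix},\quad
X_{?}=\begin{pmatrix}c&0\\0&-c\end{pmatrix},
\end{equation}
which gives $\hW(?\mid x)=c^2$ and $\hW(\pm\mid x)=\frac12\kappa\bigl(\kappa\pm(-1)^xr\bigr)$. For $c>0$ the matrix $X_?$ is indefinite, so the $X_y$ are not a measurement. When $r=\kappa$ the two states are pure with overlap $|\langle\psi_0|\psi_1\rangle|=c$, and the companion is the erasure channel $\mathrm{BEC}(c^2)$. By contrast, every measurement of these states yields a channel with Bhattacharyya parameter at least $c$ \cite{FvdG}.

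To state the first result, let $P(u,\bx)$ be any joint distribution of a message $U$ in a finite set and a word in $\{0,1\}^n$. Put $\sigma_\bx=\sigma_{x_1}\otimes\dots\otimes\sigma_{x_n}$ and
\begin{equation*}
\tau_u=\sum_\bx P(u,\bx)\sigma_\bx,\qquad \tau=\sum_u\tau_u,\qquad Q(u,\by)=\sum_\bx P(u,\bx)\hW^n(\by\mid\bx).
\end{equation*}
The square-root measurement has the elements $\tau^{-1/2}\tau_u\tau^{-1/2}$, with inverses taken on the support.

\begin{theorem}\label{thm:codes}
Let $W$ be real. For every $n$ and every $P$,
\begin{align}
\sum_u\Tr\tau_u\tau^{-1/2}\tau_u\tau^{-1/2}&\geq\sum_{u,\by}Q(u,\by)\,Q(u\mid\by),\label{eq:srm}\\
\sum_uP(u)\,D\bigl(\tau_u/P(u)\,\big\|\,\tau\bigr)&\geq I_Q(U;\mathbf{Y}).\label{eq:info}
\end{align}
In particular, for every code, linear or not, the error probability of the square-root measurement on $W$ is at most twice the least error probability on $\hW$. If the outputs of $W$ are pure with overlap $c$ and the codewords are equiprobable, it is at most the least error probability on $\mathrm{BEC}(c^2)$. No smaller erasure probability has this property for all codes.
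\end{theorem}

Thus every classical bound on the error probability of $\hW$ holds for $W$ within a factor of two. This includes Gallager's random coding bound \cite{Gallager} with the function
\begin{equation*}
\hE(\rho,W)\triangleq E_0(\rho,\hW),
\end{equation*}
which, as we shall see, does not depend on the choice of bases. Let $W_n$ be the channel obtained from $W$ after $n$ polarization steps with independent, uniformly chosen signs. Let $I(W)$ be the Holevo information of $W$ with uniform inputs.

\begin{theorem}\label{thm:sub}
Let $W$ be real and $\rho\geq0$. Then
\begin{equation}\label{eq:main}
\hE(\rho,W^-)+\hE(\rho,W^+)\geq2\hE(\rho,W).
\end{equation}
The submartingale $\hE(\rho,W_n)$ converges almost surely to $\rho I_\infty$, where $I_\infty\in\{0,1\}$ has mean $I(W)$. Moreover:
\begin{enumerate}
\item[(i)] $\hE(\rho,W)\geq E_0(\rho,V)$ for every B-DMC $V$ obtained by measuring the output of $W$;
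\item[(ii)] $\hE(\rho,W)\leq E_0(\rho,W)$ if $\rho\leq1$;
\item[(iii)] $\hE(\rho,W)=E_0(\rho,W)$ if $\sigma_0$ and $\sigma_1$ commute.
\end{enumerate}
\end{theorem}

The channel $W^-$ has mixed outputs even when $W$ has pure ones, so the last result is stated for a larger class. We say that $W$ is a \emph{labelled pure-state channel} if $\sigma_x=\bigoplus_kp_k|\psi_{x,k}\rangle\langle\psi_{x,k}|$ for unit vectors $\psi_{x,k}$ and probabilities $p_k$ that do not depend on $x$.

\begin{theorem}\label{thm:pure}
If $W$ is a labelled pure-state channel, then so are $W^-$ and $W^+$, and Holevo's function satisfies \eqref{eq:AT} for every $\rho\geq0$. Hence $E_0(\rho,W_n)$ is a submartingale for every binary input channel with pure outputs.
\end{theorem}

These results fall short of a complete quantum version of \eqref{eq:AT} in two ways. We do not prove \eqref{eq:AT} for Holevo's function with general mixed outputs, and we do not claim Theorems~\ref{thm:codes} and~\ref{thm:sub} for channels that are not real. The remark after the proofs bounds the gap between $\hE$ and $E_0$ at $\rho=1$.

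For B-DMCs, the case $\rho=1$ of \eqref{eq:AT} is due to Ar{\i}kan \cite{Arikan}. Wilde and Guha \cite{WG} proved that classical-quantum channels polarize, and their fidelity inequalities imply that a polarization step improves the cutoff rate of the best measured channel. For pure outputs and linear codes, \eqref{eq:info} can also be deduced from Renes' duality \cite{RenesDual} and the less noisy comparison of the erasure and binary symmetric channels \cite{Nair}. Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU} bound the error probability of linear codes on classical symmetric channels by that on an erasure channel, and show that their bound can fail for nonlinear codes. Nussbaum and Szko{\l}a \cite{NS} attach a different pair of distributions to two states, in order to bound the error of a binary test from below; their pair is used in Lemma~\ref{lem:NS}.

Several ingredients of the proofs are known. Quadratic risk over observables goes back to Personick \cite{Personick}, the joint treatment of two positive forms to Pusz and Woronowicz \cite{PW}, and quadratic variational formulas for relative entropy can be found in \cite{Kosaki}. The description of $W^-$ in Lemma~\ref{lem:pure} is from \cite{RenesBP}. The proof of Theorem~\ref{thm:pure} follows the plan of \cite{AT}: a pointwise inequality and then a correlation inequality.

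For $a,b\geq0$ write $a:b=ab/(a+b)$, with $0:0=0$. For positive semidefinite matrices $A,B$ and for non-negative vectors $a,b$, define
\begin{align*}
m(A,B)&\triangleq\inf_{X=X^\dagger}\bigl\{\Tr AX^2+\Tr B(I-X)^2\bigr\},\\
m(a,b)&\triangleq\min_{f}\sum_y\bigl\{a(y)f(y)^2+b(y)(1-f(y))^2\bigr\}=\sum_ya(y):b(y),
\end{align*}
where $f$ ranges over real functions. For a classical channel $V$ we write $V_x=V(\cdot\mid x)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:codes}]
Let $X_\by=X_{y_1}\otimes\dots\otimes X_{y_n}$. The trace of a tensor product factorizes, so \eqref{eq:orth} gives
\begin{equation*}
\sum_\by X_\by=I,\qquad\Tr\sigma_\bx X_\by X_{\by'}=\delta_{\by\by'}\hW^n(\by\mid\bx).
\end{equation*}
For a real function $f$, define the Hermitian matrix $X_f=\sum_\by f(\by)X_\by$. Then $I-X_f=X_{1-f}$, and for every word $\bx$,
\begin{equation}\label{eq:moments}
\Tr\sigma_\bx X_f=\sum_\by\hW^n(\by\mid\bx)f(\by),\qquad
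\Tr\sigma_\bx X_f^2=\sum_\by\hW^n(\by\mid\bx)f(\by)^2.
\end{equation}
Thus each statistic of the classical output is matched by one observable, which has the same first two moments under all input words.

We first prove \eqref{eq:srm}. Let $X$ be Hermitian. The support of $\tau_u$ lies in that of $\tau$, so expanding $\Tr\bigl(\tau^{-1/4}\tau_u\tau^{-1/4}-\tau^{1/4}X\tau^{1/4}\bigr)^2\geq0$ gives
\begin{equation*}
\Tr\tau_u\tau^{-1/2}\tau_u\tau^{-1/2}\geq2\Tr\tau_uX-\Tr\tau^{1/2}X\tau^{1/2}X\geq2\Tr\tau_uX-\Tr\tau X^2.
\end{equation*}
In an eigenbasis of $\tau$, the last step reads $\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,|X_{ij}|^2\leq\sum_{i,j}\frac12(\lambda_i+\lambda_j)|X_{ij}|^2$. Take $X=X_f$ with $f(\by)=Q(u\mid\by)$, defined arbitrarily where $Q(\by)=0$. By \eqref{eq:moments}, both $\Tr\tau_uX_f$ and $\Tr\tau X_f^2$ equal $\sum_\by Q(u,\by)Q(u\mid\by)$. Summing over $u$ proves \eqref{eq:srm}.

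If $\epsilon$ is the least error probability on $\hW$, the right side of \eqref{eq:srm} is at least
\begin{equation*}
\sum_\by Q(\by)\max_uQ(u\mid\by)^2\geq(1-\epsilon)^2\geq1-2\epsilon.
\end{equation*}
On an erasure channel with equiprobable codewords, $Q(\cdot\mid\by)$ is uniform on its support, so the right side of \eqref{eq:srm} is exactly $1-\epsilon$. With \eqref{eq:qubit}, this proves the bound for pure outputs, the case $c=1$ being trivial. For the repetition code of length $n$, the least error probability on $W$ is $\frac12(1-\sqrt{1-c^{2n}})\geq c^{2n}/4$, while on $\mathrm{BEC}(\delta)$ it is $\delta^n/2$. Hence the bound fails for large $n$ if $\delta<c^2$.

Next, let $\alpha$ and $\beta$ be non-negative weights on $\{0,1\}^n$. Using $X_f$ with the minimizing $f$ as a trial matrix, we obtain from \eqref{eq:moments}
\begin{equation}\label{eq:risk}
m\Bigl(\sum_\bx\alpha_\bx\sigma_\bx,\sum_\bx\beta_\bx\sigma_\bx\Bigr)\leq
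m\Bigl(\sum_\bx\alpha_\bx\hW^n_\bx,\sum_\bx\beta_\bx\hW^n_\bx\Bigr).
\end{equation}
Apply this with $\alpha_\bx=P(\bx\mid u)$ and $\beta_\bx=\gamma P(\bx)$, for each $\gamma>0$. Part (b) of Lemma~\ref{lem:NS} then yields
\begin{equation*}
D\bigl(\tau_u/P(u)\,\big\|\,\tau\bigr)\geq D\bigl(Q_{\mathbf{Y}\mid U=u}\,\big\|\,Q_{\mathbf{Y}}\bigr),
\end{equation*}
and averaging over $u$ gives \eqref{eq:info}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sub}]
By Lemmas~\ref{lem:basis} and~\ref{lem:mixture},
\begin{equation}\label{eq:formula}
2^{1+\rho-\hE(\rho,W)}=2+\int m(\sigma_0,\gamma\sigma_1)\,d\nu_\rho(\gamma),
\end{equation}
where $\nu_\rho$ is a positive measure depending only on $\rho$. So $\hE$ does not depend on the bases. Comparing \eqref{eq:formula} with Lemma~\ref{lem:mixture}, we also see that for any real channel $W$ and any B-DMC $V$,
\begin{equation}\label{eq:compare}
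m(\sigma_0,\gamma\sigma_1)\leq m(V_0,\gamma V_1)\ \text{ for all }\gamma>0
\quad\Longrightarrow\quad\hE(\rho,W)\geq E_0(\rho,V).
\end{equation}

We claim that polarizing and then passing to the companion is at least as good as doing so in the opposite order:
\begin{equation}\label{eq:commute}
\hE(\rho,W^\pm)\geq E_0\bigl(\rho,(\hW)^\pm\bigr).
\end{equation}
For the minus sign, the hypothesis of \eqref{eq:compare} for the pair $W^-$, $(\hW)^-$ is \eqref{eq:risk} with $n=2$, $\alpha_{00}=\alpha_{11}=\frac12$, $\beta_{01}=\beta_{10}=\frac\gamma2$ and all other weights zero. For the plus sign, use trial matrices that are block diagonal in $u_1$ and apply \eqref{eq:risk} in each block:
\begin{align*}
m(\sigma_0^+,\gamma\sigma_1^+)&\leq\frac12\sum_{u_1}m\bigl(\sigma_{u_1}\otimes\sigma_0,\ \gamma\,\sigma_{u_1\oplus1}\otimes\sigma_1\bigr)\\
&\leq\frac12\sum_{u_1}m\bigl(\hW_{u_1}\otimes\hW_0,\ \gamma\,\hW_{u_1\oplus1}\otimes\hW_1\bigr)
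=m\bigl((\hW)^+_0,\gamma(\hW)^+_1\bigr).
\end{align*}
This proves \eqref{eq:commute}. Adding its two cases and applying \eqref{eq:AT} to the B-DMC $\hW$ proves \eqref{eq:main}.

For (i), let $V(y\mid x)=\Tr\sigma_x\Lambda_y$ for a measurement $\{\Lambda_y\}$, and let $X=\sum_yf(y)\Lambda_y$. Then
\begin{equation*}
\sum_yf(y)^2\Lambda_y-X^2=\sum_y\bigl(f(y)I-X\bigr)\Lambda_y\bigl(f(y)I-X\bigr)\geq0,
\end{equation*}
and the same holds with $1-f$ and $I-X$ in place of $f$ and $X$. Hence the hypothesis of \eqref{eq:compare} is satisfied. Statement (ii) follows from \eqref{eq:formula} and part (c) of Lemma~\ref{lem:NS}. For (iii), work in a common eigenbasis of the two states. The matrices $|i\rangle\langle i|$ and $|i\rangle\langle j|+|j\rangle\langle i|$, $i<j$, are orthogonal for both forms, and they give $\hW=W$.

It remains to identify the limit. By \cite{WG}, $I(W_n)$ converges almost surely to a $\{0,1\}$ valued variable $I_\infty$ with mean $I(W)$, and every channel satisfies $I(W)^2+\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1^2\leq1$. The classical bound $E_0(\rho,V)\leq\rho I(V)$ \cite{Gallager} and \eqref{eq:info} give
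\begin{equation*}
0\leq\hE(\rho,W_n)\leq\rho I(W_n),
\end{equation*}
which settles the case $I_\infty=0$. If $I_\infty=1$, the fidelity of the two outputs of $W_n$ tends to zero, and therefore so does the least error probability of distinguishing them \cite{FvdG}. The optimal two-outcome measurements then produce channels $V_n$ that converge to the noiseless channel. By (i), $\hE(\rho,W_n)\geq E_0(\rho,V_n)\to\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pure}]
For $z,z_1,z_2\in[-1,1]$, put
\begin{align*}
g(\rho,z)&\triangleq\Bigl(\frac{1+z}2\Bigr)^{1+\rho}+\Bigl(\frac{1-z}2\Bigr)^{1+\rho},\qquad
w_\pm\triangleq\frac{1\pm z_1z_2}2,\qquad v_\pm\triangleq\frac{z_1\pm z_2}{1\pm z_1z_2},\\
h(\rho,z_1,z_2)&\triangleq w_+g(\rho,v_+)+w_-g(\rho,v_-),
\end{align*}
where $v_\pm$ is taken to be $0$ if $w_\pm=0$. Lemma~\ref{lem:pure} shows that the class is closed under the two transformations, and that \eqref{eq:AT} is equivalent to
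\begin{equation}\label{eq:goal}
\Expt[g(\rho,Z_1)]\,\Expt[g(\rho,Z_2)]\geq\Expt[g(\rho,Z_1Z_2)]\,\Expt[h(\rho,Z_1,Z_2)]
\end{equation}
for certain independent $Z_1,Z_2$ with values in $[0,1]$.

Fix $z_1,z_2\in[0,1]$. The four products of $\frac12(1\pm z_1)$ with $\frac12(1\pm z_2)$ are the numbers $\frac12w_+(1\pm v_+)$ and $\frac12w_-(1\pm v_-)$. Therefore
\begin{equation*}
g(\rho,z_1)g(\rho,z_2)=w_+^{1+\rho}g(\rho,v_+)+w_-^{1+\rho}g(\rho,v_-).
\end{equation*}
Since $g(\rho,z_1z_2)=w_+^{1+\rho}+w_-^{1+\rho}$ and $w_++w_-=1$, it follows that
\begin{equation*}
g(\rho,z_1)g(\rho,z_2)-g(\rho,z_1z_2)h(\rho,z_1,z_2)=w_+w_-\bigl(w_+^\rho-w_-^\rho\bigr)\bigl(g(\rho,v_+)-g(\rho,v_-)\bigr).
\end{equation*}
Here $w_+\geq w_-$. If $w_->0$, then also $v_+\geq|v_-|$, because $4w_\pm^2(1-v_\pm^2)=(1-z_1^2)(1-z_2^2)$. By Lemma~\ref{lem:monotone}, the right side is non-negative.

By the same lemma, $g(\rho,z_1z_2)$ and $h(\rho,z_1,z_2)$ are non-decreasing in each of $z_1,z_2$. Harris' inequality \cite{Harris} states that two such functions of independent random variables have non-negative covariance. Hence
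\begin{equation*}
\Expt[g(\rho,Z_1)g(\rho,Z_2)]\geq\Expt[g(\rho,Z_1Z_2)h(\rho,Z_1,Z_2)]\geq\Expt[g(\rho,Z_1Z_2)]\,\Expt[h(\rho,Z_1,Z_2)],
\end{equation*}
which is \eqref{eq:goal}.
\end{IEEEproof}

\emph{Remark.} We have $E_0(1,W)=1-\log(1+\Tr\sqrt{\sigma_0}\sqrt{\sigma_1})$ and $\hE(1,W)=1-\log(1+Z(\hW))$, where $Z(\hW)$ is the Bhattacharyya parameter. For every real channel, in any dimension,
\begin{equation*}
\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}\leq Z(\hW)\leq\frac4\pi\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}.
\end{equation*}
The first inequality is (ii). For the second, let $e(\gamma)$ be the minimum of $\Tr\sigma_0\Pi+\gamma\Tr\sigma_1(I-\Pi)$ over orthogonal projections $\Pi$, so that $m(\sigma_0,\gamma\sigma_1)\leq e(\gamma)$. Since $\sqrt{ab}=\frac1\pi\int_0^\infty(a:\gamma b)\gamma^{-3/2}d\gamma$, Lemma~\ref{lem:basis} gives $Z(\hW)\leq\frac1\pi\int_0^\infty e(\gamma)\gamma^{-3/2}d\gamma$. Finally, the order $\frac12$ case of the comparison with the Petz divergence in \cite{BHT} reads $\frac14\int_0^\infty e(\gamma)\gamma^{-3/2}d\gamma\leq\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}$.

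\section*{Appendix}

\begin{lemma}\label{lem:basis}
Let $\sigma_0,\sigma_1$ be density matrices with real entries. The real symmetric matrices have a basis $\{G_y\}$ with $\Tr\sigma_xG_yG_{y'}=0$ for $y\neq y'$ and $x=0,1$. For any such basis, $\hW$ is a B-DMC, \eqref{eq:orth} holds, and
\begin{equation}\label{eq:equal}
m(\sigma_0,\gamma\sigma_1)=m(\hW_0,\gamma\hW_1),\qquad\gamma>0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For real symmetric $X$ and $Y$, transposition gives $\Tr\sigma_xXY=\Tr YX\sigma_x=\Tr\sigma_xYX$. This is the step that requires $W$ to be real. The two forms are therefore real, symmetric and positive semidefinite.

Both forms vanish on the null space of their sum. On a complement of this null space the sum is an inner product, and the spectral theorem gives an orthonormal basis that diagonalizes the first form, and hence also the second. Adjoining any basis of the null space gives $\{G_y\}$.

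Write $I=\sum_yc_yG_y$ and $X_y=c_yG_y$. Then \eqref{eq:orth} is immediate, and summing it over $y$ and $y'$ shows that $\sum_y\hW(y\mid x)=1$.

The expression that defines $m(\sigma_0,\gamma\sigma_1)$ is convex in $X$ and is unchanged by complex conjugation of $X$. We may thus restrict to real symmetric $X=\sum_yt_yG_y$. With $k_{x,y}=\Tr\sigma_xG_y^2$, the expression becomes
\begin{equation*}
\sum_y\bigl\{k_{0,y}t_y^2+\gamma k_{1,y}(c_y-t_y)^2\bigr\}.
\end{equation*}
Its minimum is $\sum_yc_y^2\,(k_{0,y}:\gamma k_{1,y})$. As $\hW(y\mid x)=c_y^2k_{x,y}$, this proves \eqref{eq:equal}.
\end{IEEEproof}

\begin{lemma}\label{lem:mixture}
Let $\rho\geq0$ and $s=\frac1{1+\rho}$. There is a positive measure $\nu_\rho$ on $(0,\infty)$ such that
\begin{equation}\label{eq:pick}
(a^s+b^s)^{1/s}=a+b+\int(a:\gamma b)\,d\nu_\rho(\gamma),\qquad a,b\geq0.
\end{equation}
Consequently, $2^{1+\rho-E_0(\rho,V)}=2+\int m(V_0,\gamma V_1)\,d\nu_\rho(\gamma)$ for every B-DMC $V$.
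\end{lemma}
\begin{IEEEproof}
The function $\phi(t)=(1+t^s)^{1/s}$ is positive on $(0,\infty)$ and analytic off $(-\infty,0]$. If $0<\arg t<\pi$, then $0<\arg(1+t^s)<s\pi$, so $\phi$ maps the upper half-plane into itself. Such a function is a complete Bernstein function \cite[Theorem~6.2]{SSV}, that is,
\begin{equation*}
\phi(t)=\phi(0)+t\lim_{v\to\infty}\frac{\phi(v)}v+\int\frac t{t+\gamma}\,d\mu(\gamma)
\end{equation*}
for a positive measure $\mu$ on $(0,\infty)$. Here $\phi(0)$ and the limit both equal $1$. For $b>0$, put $t=a/b$, multiply by $b$, and set $d\nu_\rho=d\mu/\gamma$ to obtain \eqref{eq:pick}. The case $b=0$ is trivial. Summing \eqref{eq:pick} over the outputs of $V$ gives the last claim.
\end{IEEEproof}

\begin{lemma}\label{lem:NS}
Let $A=\sum_ia_i|e_i\rangle\langle e_i|$ and $B=\sum_jb_j|f_j\rangle\langle f_j|$ be density matrices, written in orthonormal eigenbases, and let $p_{ij}=|\langle e_i|f_j\rangle|^2$.
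\begin{enumerate}
\item[(a)] For $\gamma>0$, we have $m(A,\gamma B)\geq\sum_{i,j}p_{ij}\,(a_i:\gamma b_j)$.
\item[(b)] If the support of $A$ lies in that of $B$, then
\begin{equation*}
D(A\|B)\ln2\geq\int_0^\infty\Bigl[\frac1{1+\gamma}-\frac{m(A,\gamma B)}\gamma\Bigr]d\gamma.
\end{equation*}
For probability vectors in place of $A$ and $B$, this holds with equality.
\item[(c)] If $0\leq\rho\leq1$ and $s=\frac1{1+\rho}$, then $\Tr(A^s+B^s)^{1+\rho}\leq2+\int m(A,\gamma B)\,d\nu_\rho(\gamma)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The matrix $(p_{ij})$ is doubly stochastic. Write $O_{ij}=\langle e_i|f_j\rangle$ and, for Hermitian $X$, $X_{ij}=\langle e_i|X|f_j\rangle$. Then
\begin{equation*}
\Tr AX^2+\gamma\Tr B(I-X)^2=\sum_{i,j}\bigl\{a_i|X_{ij}|^2+\gamma b_j|O_{ij}-X_{ij}|^2\bigr\},
\end{equation*}
and minimizing each term separately proves (a).

For (b), use $D(A\|B)\ln2=\sum_{i,j}p_{ij}a_i\ln(a_i/b_j)$, the identity
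\begin{equation*}
a\ln\frac ab=\int_0^\infty\Bigl[\frac a{1+\gamma}-\frac{a:\gamma b}\gamma\Bigr]d\gamma,
\end{equation*}
and (a). For probability vectors, summing this identity gives equality.

For (c), let $C=A^s+B^s$ and $c_{ij}=a_i^s+b_j^s$. For $t>0$, take $X=(C+tI)^{-1}$. Then
\begin{align*}
\Tr(C+tI)^{-1}&=2\Tr X-\Tr(C+tI)X^2\\
&=\sum_{i,j}\bigl\{2\operatorname{Re}(\overline{O_{ij}}X_{ij})-(c_{ij}+t)|X_{ij}|^2\bigr\}\leq\sum_{i,j}\frac{p_{ij}}{c_{ij}+t}.
\end{align*}
We also have $\Tr I=\sum_{i,j}p_{ij}$ and $\Tr C=\sum_{i,j}p_{ij}c_{ij}$. For $0<\rho<1$ and $v\geq0$,
\begin{equation*}
v^{1+\rho}=\frac{\sin\pi\rho}\pi\int_0^\infty\Bigl(v-t+\frac{t^2}{v+t}\Bigr)t^{\rho-1}\,dt.
\end{equation*}
Therefore $\Tr C^{1+\rho}\leq\sum_{i,j}p_{ij}c_{ij}^{1+\rho}$. For $\rho=0$ and $\rho=1$ the two sides are equal by direct expansion. Applying \eqref{eq:pick} to each $c_{ij}^{1+\rho}$ and then using (a) proves (c).
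\end{IEEEproof}

\begin{lemma}\label{lem:pure}
Let $W$ be a labelled pure-state channel, and let $Z,Z_1,Z_2$ be independent copies of $|\langle\psi_{0,K}|\psi_{1,K}\rangle|$, where the label $K$ has distribution $(p_k)$. Then $W^-$ and $W^+$ are labelled pure-state channels, and
\begin{align*}
E_0(\rho,W)&=-\log\Expt[g(\rho,Z)],\\
E_0(\rho,W^+)&=-\log\Expt[g(\rho,Z_1Z_2)],\\
E_0(\rho,W^-)&=-\log\Expt[h(\rho,Z_1,Z_2)].
\end{align*}
\end{lemma}
\begin{IEEEproof}
The average of two rank one projections with overlap $z$ has the eigenvalues $\frac12(1\pm z)$, up to zeros. A block with probability $p_k$ and overlap $z$ therefore contributes $p_kg(\rho,z)$ to the trace in \eqref{eq:E0}. This gives the first formula.

By \eqref{eq:plus}, $W^+$ has the labels $(k_1,k_2,u_1)$, and the overlap in such a block is $z_1z_2$. This gives the second formula.

For $W^-$, fix the labels $(k_1,k_2)$. After a change of basis and of phases, the states in the two blocks are
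\begin{equation*}
\sqrt{a_0}\,|0\rangle+(-1)^x\sqrt{a_1}\,|1\rangle\qquad\text{and}\qquad\sqrt{b_0}\,|0\rangle+(-1)^x\sqrt{b_1}\,|1\rangle,
\end{equation*}
where $a_i=\frac12(1+(-1)^iz_1)$ and $b_j=\frac12(1+(-1)^jz_2)$. For the inputs $(u_1\oplus u_2,u_2)$, the coefficient of $|ij\rangle$ is $(-1)^{u_1i+u_2(i+j)}\sqrt{a_ib_j}$. Averaging the density matrix over $u_2$ removes the entries between even and odd values of $i+j$. What remains is the direct sum of the rank one matrices generated by
\begin{equation*}
\sqrt{a_0b_0}\,|00\rangle+(-1)^{u_1}\sqrt{a_1b_1}\,|11\rangle\qquad\text{and}\qquad
\sqrt{a_0b_1}\,|01\rangle+(-1)^{u_1}\sqrt{a_1b_0}\,|10\rangle.
\end{equation*}
These vectors have squared norms $w_+$ and $w_-$, whatever the value of $u_1$. Their normalized overlaps between $u_1=0$ and $u_1=1$ are $v_+$ and $|v_-|$. So $W^-$ is a labelled pure-state channel, and the third formula follows from the first.
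\end{IEEEproof}

\begin{lemma}\label{lem:monotone}
For $\rho\geq0$, the function $g(\rho,z)$ is even in $z$ and non-decreasing on $[0,1]$. The function $h(\rho,z_1,z_2)$ is non-decreasing in each of $z_1,z_2\in[0,1]$.
\end{lemma}
\begin{IEEEproof}
An even convex function on $[-1,1]$ is non-decreasing on $[0,1]$, and $g(\rho,\cdot)$ is even and convex. Its perspective $(p,w)\mapsto w\,g(\rho,p/w)$ is then convex on $|p|\leq w$. For fixed $z_2$, each of the two terms of $h$ is this perspective evaluated at an affine function of $z_1$, so $h$ is convex in $z_1$. Replacing $z_1$ by $-z_1$ exchanges the two terms, so $h$ is also even in $z_1$. This proves the claim for $z_1$, and $h$ is symmetric in $z_1$ and $z_2$.
\end{IEEEproof}

\end{document}
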